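# A Short Proof of the Distribution-Learning Bounds for a Location-Unaware Mobile Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile sensor without localization knows the order of its readings but not where they were taken. Pai and Kumar [2019] bounded the error in learning the distribution of a Lipschitz field from such readings. Their result assumes that the field values have a bounded density, that the gaps between readings are i.i.d. with mean $1/n$ and at most $\lambda/n$, and that the number of trials tends to infinity. This note asks: *do these bounds require any renewal theory?* They do not. Under the same assumptions, both the pointwise and the uniform theorem follow from the mean and variance of a random subset sum. The proof is self-contained, and it reduces the leading term of the mean-squared location error bound from $s(1-s)\lambda^2/n$ to $s(1-s)\lambda/n$.

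## 1 Introduction

A sensor travels along the path $[0,1]$ and returns $M$ readings of a random field, without their locations. A natural estimate of the field at $s$ is the reading that lies a fraction $s$ of the way through the list. Repeating the trip gives an empirical distribution for this estimate. The main theorem of Pai and Kumar [2019], their Theorem 1, bounds the distance between the limit of this distribution and the true distribution at $s$. Their Theorem 2 is a version that is uniform in $s$.

The difficulty is to show that the selected reading was taken near $s$. Its location is a sum of a random number of gaps, and that number depends on the gaps themselves. *Can this sum be controlled without analyzing the distribution of $M$, or the moments of the gaps given $M$?* It can. Reordering the gaps that fit inside the path does not change $M$. The gaps may therefore be frozen, and the location replaced by the sum of a random subset of them. The variance of this sum is at most the largest gap, because the frozen gaps add up to at most one.

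For the model of Section 2 (a Lipschitz field, and positive i.i.d. gaps of size at most $\lambda/n$) and field values with a bounded density, this note proves the following.

1. The pointwise bound of Pai and Kumar [2019] holds with a smaller leading term, and with the value $5$ for the constant $C$ that their statement leaves unspecified (Theorem 1).
2. Their uniform bound holds with $3$ in place of $32/\beta$, where $0<\beta\le1$ (Theorem 2).

*State of the art:* The sensing model comes from Kumar [2017], as does the use of exchangeability of the gaps given $M$. Pai and Kumar [2019] import three facts from that work: a formula for the conditional mean of a gap, an identity between conditional second moments, and the bound $\mathbb E[M]\le n+\lambda-1$ given by Wald's identity. They combine these in an expansion of the squared location error. For the uniform theorem they add two symmetrization lemmas and an exponential-moment estimate. Pai [2023] quotes their location bound and uses it to state an $\mathcal O(n^{-1/2})$ rate, which is not addressed here. That paper also passes from a pointwise to a uniform bound by maximizing over $s$, as is done below.

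The present proof keeps Kumar's symmetry observation. It also keeps the standard comparison of distribution functions (Grimmett and Stirzaker [2001]) used by Pai and Kumar. Computing a variance through inclusion indicators is a classical device of survey sampling (Cornfield [1944], Cochran [1977]). The contribution is to apply this device to frozen gaps and to bound their sum of squares by the largest gap. The resulting bound does not involve $M$, so none of the three imported facts is needed.

## 2 Sensing model and assumptions on the field

The model is that of Pai and Kumar [2019]. The random field $X(s,t)$, at location $s\in[0,1]$ and time $t$, satisfies

$$|X(s,t)-X(s',t)|\le\alpha|s-s'|\quad\text{for all } s,s',t. \tag{1}$$

The gaps $\theta_1,\theta_2,\ldots$ are i.i.d. with an unknown distribution. For some $\lambda>1$,

$$0<\theta_i\le h:=\frac{\lambda}{n}\qquad\text{and}\qquad \mathbb E[\theta_i]=\frac1n. \tag{2}$$

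Write $S_k=\theta_1+\cdots+\theta_k$. Readings are taken at $S_1,\ldots,S_M$, where

$$\{M=m\}=\{S_m\le 1<S_m+\theta_{m+1}\}. \tag{3}$$

Since the gaps are positive and i.i.d., $M$ is finite almost surely. No independence between the field and the gaps is assumed.

## 3 Distribution-learning algorithm and its error bounds

For $s\in[0,1]$, the algorithm selects the reading taken at

$$\hat s:=S_{l(M,s)},\qquad\text{where } l(m,s):=\lfloor (m-1)s\rfloor+1 .$$

A trial with $M=0$ is possible only if $h>1$. In that case set $\hat s=0$; any point of the path would do.

Let $\tau$ be the time of the selected reading. As in the earlier papers, the estimate and the true value refer to the same instant, so $\hat X(s):=X(\hat s,\tau)$ and $X(s):=X(s,\tau)$. By (1),

$$|\hat X(s)-X(s)|\le\alpha|\hat s-s|. \tag{4}$$

Over independent trials, the empirical cumulative distribution function (CDF) of the estimates converges to $F_{\hat X(s)}(x)=\mathbb P(\hat X(s)\le x)$. The first theorem compares this limit with $F_{X(s)}(x)=\mathbb P(X(s)\le x)$.

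**Theorem 1.** *Assume (1) and (2), and let $s\in[0,1]$. Then*

$$\mathbb E\big[(\hat s-s)^2\big]\le s(1-s)h+5h^2. \tag{5}$$

*If $X(s)$ has a density bounded by $L$, then for all $x\in\mathbb R$ and $\varepsilon>0$,*

$$|F_{X(s)}(x)-F_{\hat X(s)}(x)|\le\varepsilon L+\frac{\alpha^2}{\varepsilon^2}\left(s(1-s)\frac{\lambda}{n}+5\frac{\lambda^2}{n^2}\right). \tag{6}$$

Since $\lambda/n\le(n+\lambda-1)\lambda^2/n^2$, this implies Theorem 1 of Pai and Kumar [2019] with $C=5$.

*Proof.* If $h>1$, then (5) is trivial because $|\hat s-s|\le1$. So let $h\le1$, which gives $M\ge1$. Fix $m\ge1$, and put $k=l(m,s)\in\{1,\ldots,m\}$ and $p=k/m$.

Let $A$ be a uniformly random $k$-element subset of $\{1,\ldots,m\}$, independent of the gaps, and let

$$T=\sum_{i=1}^m\theta_i\,1(i\in A).$$

Permuting $\theta_1,\ldots,\theta_m$ changes neither the joint law of the gaps nor the event (3). Hence

$$\mathbb E\big[(S_k-s)^2\,1(M=m)\big]=\mathbb E\big[(T-s)^2\,1(M=m)\big]. \tag{7}$$

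Now freeze any gaps for which $M=m$, so that only $A$ is random. From (3), $|k-ms|\le1$ and $S_m\le mh$,

$$0\le 1-S_m\le h\qquad\text{and}\qquad |p-s|\,S_m\le h .$$

Each indicator $1(i\in A)$ has mean $p$. Thus $T$ has mean $pS_m$, and

$$|pS_m-s|\le|p-s|\,S_m+s(1-S_m)\le 2h. \tag{8}$$

Distinct indicators have nonpositive covariance, since $\mathbb P(i,j\in A)=p\,\frac{k-1}{m-1}\le p^2$ for $i\ne j$. The gaps are positive, so

$$\operatorname{Var}_A(T)\le p(1-p)\sum_{i=1}^m\theta_i^2\le p(1-p)\,hS_m\le s(1-s)h+h^2. \tag{9}$$

The last step uses $p(1-p)\le s(1-s)+|p-s|$. Adding the variance and the squared bias gives

$$\mathbb E_A\big[(T-s)^2\big]\le s(1-s)h+5h^2 .$$

This bound depends neither on the gaps nor on $m$. Substituting it in (7) and summing over $m$ proves (5).

For (6), let $q=\mathbb P(|\hat X(s)-X(s)|>\varepsilon)$. Outside this event, $X(s)\le x-\varepsilon$ implies $\hat X(s)\le x$, which in turn implies $X(s)\le x+\varepsilon$. Therefore

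$$F_{X(s)}(x-\varepsilon)-q\le F_{\hat X(s)}(x)\le F_{X(s)}(x+\varepsilon)+q.$$

The density bound, (4) and Markov's inequality now give

$$|F_{X(s)}(x)-F_{\hat X(s)}(x)|\le\varepsilon L+q\le \varepsilon L+\frac{\alpha^2}{\varepsilon^2}\,\mathbb E\big[(\hat s-s)^2\big], \tag{10}$$

and (6) follows from (5). $\square$

The uniform bound follows from the same two inequalities.

**Theorem 2.** *Assume (1) and (2), and suppose that for every $s\in[0,1]$ the variable $X(s)$ has a density bounded by $L$. Then for all $x\in\mathbb R$ and $\varepsilon>0$,*

$$\sup_{s\in[0,1]}|F_{X(s)}(x)-F_{\hat X(s)}(x)|\le\varepsilon L+3\,\frac{\alpha^2}{\varepsilon^2}\,\frac{\lambda}{n}. \tag{11}$$

Since $3\lambda/n\le(32/\beta)(n+\lambda-1)\lambda^2/n^2$ for every $\beta\in(0,1]$, this implies Theorem 2 of Pai and Kumar [2019].

*Proof.* If $h\le1/2$, then (5) gives $\mathbb E[(\hat s-s)^2]\le h/4+5h^2\le3h$. If $h>1/2$, then $(\hat s-s)^2\le1\le3h$. In either case, apply (10) at every $s$. $\square$

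For fixed $\alpha$, $\lambda$ and $L$, the choice $\varepsilon=n^{-1/3}$ gives an error of $\mathcal O(n^{-1/3})$. Without a bounded density, the same proof gives (6) with $\varepsilon L$ replaced by $\sup_y\,[F_{X(s)}(y+\varepsilon)-F_{X(s)}(y)]$.

## 4 A check of the constant using equispaced samples

The constant $5$ in (5) cannot be replaced by any number below $4$. Take an integer $m\ge2$ and $0<\delta<1$, set $n=m+1-\delta$, and let every gap equal $1/n$. Then (2) holds for every $\lambda>1$, and $M=m$. For $s$ just below $1$ we have $l(m,s)=m-1$, so

$$\lim_{s\uparrow1}\frac{\mathbb E[(\hat s-s)^2]}{h^2}=\frac{n^2}{\lambda^2}\left(1-\frac{m-1}{n}\right)^2=\frac{(2-\delta)^2}{\lambda^2}.$$

This can be made arbitrarily close to $4$, while any term proportional to $s(1-s)$ vanishes in the limit.

The mean-squared location bound of Pai and Kumar [2019] therefore also needs $C\ge4$. Their Appendix A reaches the expression $1-s+s^2+s/\mathbb E[M]$ before calling it a constant $C$. That calculation neglects the leftover length $1-S_M$ in the conditional mean of a gap, and the example shows that the expression is too small for the location bound. In (8) the leftover length is retained.

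## 5 Conclusions

For Lipschitz fields with bounded densities, sampled at bounded i.i.d. gaps, both theorems of Pai and Kumar [2019] reduce to the mean and variance of a random subset sum. Independence of the gaps was used only for the finiteness of $M$ and for the symmetry (7). The same bounds therefore hold for any exchangeable sequence of gaps in $(0,h]$ whose partial sums almost surely exceed $1$.

## Appendix A

This appendix is not used in Theorems 1 and 2. On the way to their uniform theorem, Pai and Kumar [2019] state a maximal inequality, their equation (19). Freezing the gaps recovers it as well: under (1) and (2), for every $\varepsilon>0$,

$$\mathbb P\Big(\sup_{s\in[0,1]}|\hat X(s)-X(s)|>\varepsilon\Big)\le 8\,\frac{\alpha^2}{\varepsilon^2}\,\frac{\lambda}{n}.$$

The proof uses the martingale of Serfling [1974] (see also Bardenet and Maillard [2015], Lemma 2.1). It also uses the Doob–Kolmogorov inequality: for a square-integrable martingale $(Z_k)$ and $a>0$, $\mathbb P(\max_{k\le j}|Z_k|>a)\le\mathbb E[Z_j^2]/a^2$.

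*Proof.* Put $\eta=\varepsilon/\alpha$. By (4), it suffices to show that $\mathbb P(\sup_s|\hat s-s|>\eta)\le8h/\eta^2$. This is trivial unless $4h\le\eta<1$, so assume these inequalities. They force $M\ge2$.

Freeze gaps with $M=m$ and arrange the first $m$ of them in uniformly random order. As in (7), this does not change the law of the sampling locations. Let $T_k$ be the sum of the first $k$ gaps in this order, and let $D_k=T_k-kS_m/m$. By (8),

$$\sup_s|T_{l(m,s)}-s|\le\max_{0\le k\le m}|D_k|+\eta/2 .$$

For $k<m$, the average of the gaps left after step $k$ is $S_m/m-D_k/(m-k)$. Removing a uniformly chosen gap preserves this average in expectation, so $D_k/(m-k)$ is a martingale. Let $j=\lfloor m/2\rfloor$. The first two inequalities of (9) hold for any subset size and give $\mathbb E[D_j^2]\le j(m-j)h/m^2$. Hence

$$\mathbb P\Big(\max_{k\le j}|D_k|>\frac\eta2\Big)\le\mathbb P\Big(\max_{k\le j}\frac{|D_k|}{m-k}>\frac{\eta}{2m}\Big)\le\frac{4m^2\,\mathbb E[D_j^2]}{\eta^2(m-j)^2}\le\frac{4h}{\eta^2}.$$

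Reversing the order replaces $D_k$ by $-D_{m-k}$, so the same bound holds for the indices $k\ge m-j$. The two ranges cover all $k$. Adding the two bounds and averaging over the gaps completes the proof. $\square$
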